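# A Short Proof That Likelihood-Based Labeling Is a Threshold Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative link model for ordinal regression predicts a label by minimizing an expected loss that depends on one real score. Yamasaki (2023, Theorem 3) showed that this likelihood-based labeling is a threshold labeling for the usual losses and links. The difficult case is that of zero-one-type losses, where the existing proof needs a three-part lemma on the shape of the risk curves and a case analysis of their intersections. We replace both by one differentiation: the quotient in the hypothesis of the theorem is, up to sign, the logarithmic derivative of the probability of incurring no loss. The proof uses no auxiliary lemma, and it shows that the symmetry and unimodality assumptions on the link can be omitted. We also make explicit two conventions, on ties and on infinite thresholds, without which the printed statement is false.

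## 1 Introduction

***Ordinal regression (OR)*** is classification into ordered classes. Many OR methods compress the explanatory variables into a real score, called a ***one-dimensional transformation (1DT)***, and then convert the score into a label. A ***threshold labeling*** does so by cutting the real line into consecutive intervals. A ***likelihood-based (LB) labeling*** instead selects the label with the smallest expected loss under a fitted model.

The main theorem of Yamasaki (2023) says that, for the cumulative link model (McCullagh, 1980), the second procedure is typically an instance of the first. It is the reason for optimizing over threshold labelings in that work, and Yamasaki & Tanaka (2024, Theorem 2) rely on it to obtain Bayes optimality of certain threshold methods.

The theorem has three parts. Parts (i) and (iii) come from short summations. Part (ii), on zero-one-type losses, is harder because the difference of two risks need not be monotone in the score. Our observation is that the *ratio* of the two complementary probabilities is monotone, and that this is exactly what the hypothesis of part (ii) says. Parts (i) and (ii) then follow from the same contradiction.

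Section 2 fixes the notation, and Section 3 reviews the existing statement and proof. Section 4 states our version, and Section 5 relates it to earlier work. Appendix A contains the whole proof of the theorem. Appendix B checks the standard instances and the boundary cases.

## 2 Preliminaries

### 2.1 Formulation of Likelihood-Based (LB) Labeling

Let $[K]:=\{1,\dots,K\}$ with $K\ge3$. Throughout, the ***link function*** $\sigma:\mathbb R\to[0,1]$ is non-decreasing with limits $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$, and the ***bias parameters*** $\boldsymbol b$ are real numbers $b_1\le\dots\le b_{K-1}$. We put $b_j:=-\infty$ for $j\le0$ and $b_j:=+\infty$ for $j\ge K$. At the score $u\in\mathbb R$, the model gives the class $y\in[K]$ the probability

$$P(y;u):=\sigma(b_y-u)-\sigma(b_{y-1}-u).\tag{1}$$

For a ***task loss*** $\ell:[K]^2\to[0,\infty)$, the risk of the label $k$ and the LB labeling are

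$$R_k(u):=\sum_{y=1}^K P(y;u)\,\ell(k,y),\qquad h_{\rm lb}(u):=\min\Bigl(\operatorname*{arg\,min}_{k\in[K]}R_k(u)\Bigr).\tag{2}$$

We call every minimizer of $R_k(u)$ ***optimal*** at $u$. The standard losses are $\ell_{\rm ad}(k,y):=|k-y|$, $\ell_{\rm sq}(k,y):=(k-y)^2$, and $\ell_{{\rm zo},c}(k,y):=\mathbb 1(|k-y|>c)$ for $c\ge0$, with $\ell_{\rm zo}:=\ell_{{\rm zo},0}$.

### 2.2 Formulation of Threshold Labeling

The threshold labeling with parameters $\boldsymbol t=(t_1,\dots,t_{K-1})$ is

$$h_{\rm thr}(u;\boldsymbol t):=1+\sum_{k=1}^{K-1}\mathbb 1(u\ge t_k).\tag{3}$$

Since $\boldsymbol b$ is ordered, $h_{\rm thr}(u;\boldsymbol b)$ is the unique $r$ with $b_{r-1}\le u<b_r$. Hence the ***summation threshold (ST) labeling*** $h_{\rm thr}(u;\boldsymbol b)$ equals the ***minimum threshold (MT) labeling*** $\min\{k\in[K]\mid u<b_k\}$.

## 3 Review and Analysis of Existing Theorem and Proof

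### 3.1 Existing Statement

The hypotheses involve the two quantities

$$\ell_{k,l}(j):=\ell(k,j)-\ell(k,j+1)-\ell(l,j)+\ell(l,j+1),\qquad Q(x,y):=\frac{\sigma'(y)-\sigma'(x)}{\sigma(y)-\sigma(x)}\quad(x<y).\tag{4}$$

Theorem 3 of Yamasaki (2023) makes the following assertions.

- (i) $h_{\rm lb}$ is a threshold labeling if $\ell$ is V-shaped and $\ell_{k,l}\le0$ for $k<l$ (equivalently, $\ell_{k,l}\ge0$ for $k>l$).
- (ii) $h_{\rm lb}$ is a threshold labeling if $\ell=\ell_{{\rm zo},c}$ with $0\le c<\lfloor K/2\rfloor$, $\sigma$ is differentiable, $\sigma'$ is even and non-increasing on $(0,\infty)$, and $Q$ is non-increasing in each argument.
- (iii) $h_{\rm lb}$ is the MT and ST labeling if $\ell=\ell_{\rm ad}$ and $\sigma(0)=1/2$.

These assertions must be read *up to the choice among tied optimal labels*, and with *infinite thresholds allowed*. As pointwise identities with $\boldsymbol t\in\mathbb R^{K-1}$, they fail.

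**Example 1.** Items (a) and (c) follow from equation (10) below.

- (a) Take $K=3$, $\boldsymbol b=(0,1)$, the logistic link, and $\ell_{\rm ad}$. Then $h_{\rm lb}(0)=1$ and $h_{\rm lb}=2$ on $(0,1]$, whereas (3) is right-continuous.
- (b) Take $K=4$, $\boldsymbol b=(0,1,2)$, the logistic link, and $\ell_{{\rm zo},1}$. Then $R_4(u)-R_3(u)=P(2;u)>0$, so the label 4 is never optimal. With finite thresholds, (3) equals 4 for large $u$.
- (c) Take $K=3$, $\boldsymbol b=(0,2)$, a link equal to $1/2$ on $[-1,0]$, and $\ell_{\rm ad}$. For $0<u<1$, the labels 1 and 2 are tied, $h_{\rm lb}(u)=1$, and $h_{\rm thr}(u;\boldsymbol b)=2$. $\square$

The existing proof is consistent with this reading. It argues that $h_{\rm lb}$ is non-decreasing in (i) and (ii), and that $h_{\rm thr}(u;\boldsymbol b)$ is optimal in (iii).

### 3.2 Existing Proof

For $\ell_{{\rm zo},c}$, the quantity $1-R_k(u)$ is the probability of an interval shifted by $u$. The existing proof of (ii) first establishes that this probability is symmetric in $u$, unimodal in $u$, and monotone in the length of the interval (Yamasaki, 2023, Lemma 1). It then distinguishes pairs of intervals of equal and unequal lengths. For unequal lengths, it divides the line into three regions at the two midpoints and excludes a wrongly directed crossing in each. The condition on $Q$ enters only in the last region, at a hypothetical crossing point.

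## 4 Proposal of Proof by Logarithmic Differentiation

Our proof rests on the identity

$$\frac{d}{du}\log\{\sigma(\beta-u)-\sigma(\alpha-u)\}=-Q(\alpha-u,\beta-u).\tag{5}$$

By the condition on $Q$, moving either endpoint to the right can only increase (5). So the probability of an interval further to the right has at least as large a relative growth rate at every $u$, and once it is ahead it stays ahead. Lengths and midpoints play no role.

This gives the theorem under fewer hypotheses. Define $t_k:=\inf\{u\in\mathbb R\mid h_{\rm lb}(u)>k\}\in[-\infty,+\infty]$ for $k\in[K-1]$, with $\inf\emptyset=+\infty$.

**Theorem 1.** *The labeling $h_{\rm lb}$ is non-decreasing, and $h_{\rm lb}(u)=h_{\rm thr}(u;\boldsymbol t)$ for all $u\notin\{t_1,\dots,t_{K-1}\}$, in each of the following cases.*

- *(i) $\ell_{k,l}(j)\le0$ for all $k<l$ and $j\in[K-1]$.*
- *(ii) $\ell=\ell_{{\rm zo},c}$ with $c\ge0$, $\sigma$ is differentiable, and $Q(x,y)$ is defined and non-increasing in each argument for all real $x<y$.*

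*Furthermore:*

- *(iii) If $\ell=\ell_{\rm ad}$ and $\sigma(0)=1/2$, the MT and ST label $h_{\rm thr}(u;\boldsymbol b)$ is optimal at every $u$, so it equals $h_{\rm lb}(u)$ unless there is a tie. If also $\sigma(x)<1/2$ for $x<0$, the two are equal for all $u\notin\{b_1,\dots,b_{K-1}\}$.*

The instances named in the original theorem are covered, as is an asymmetric link that it excludes.

**Proposition 1.** *Condition (i) holds for $\ell_{\rm ad}$ and $\ell_{\rm sq}$. The condition on $\sigma$ in (ii) holds for the logistic and standard Gaussian distribution functions, and for the complementary log-log model $\sigma(x)=1-\exp(-e^x)$.*

The next proposition is not used for Theorem 1. Its first two items show when the conventions of Section 3.1 can be dropped. The third covers a more permissive reading of the original hypothesis, in which the denominator of $Q$ may vanish.

**Proposition 2.**

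- *(a) In cases (i) and (ii), $\boldsymbol t$ is finite if $\ell(k,y)>\ell(y,y)$ for all $k\ne y$. This holds for $\ell_{\rm zo}$, $\ell_{\rm ad}$, and $\ell_{\rm sq}$.*
- *(b) In cases (i) and (ii) with continuous $\sigma$, the label $h_{\rm thr}(u;\boldsymbol t)$ is optimal at every $u$. If (2) is changed to select the largest optimal label, and $\boldsymbol t$ is defined accordingly, then $h_{\rm lb}(u)=h_{\rm thr}(u;\boldsymbol t)$ at every $u$.*
- *(c) If $\sigma'$ is even and non-increasing on $(0,\infty)$, it suffices in (ii) that $Q$ be non-increasing in each argument where its denominator is nonzero.*

## 5 Relationship to Other Previous Studies

The closest work is Yamasaki (2023, Appendix B), which contains the only earlier proof of the theorem known to us. Our summation by parts in (i) is its equation (20), and our comparison of two values of $Q$ is its inequality (25). The simplification is to recognize that comparison as the sign of a derivative on the whole line, which makes the rest of the argument for (ii) unnecessary. Part (iii) is the classical fact that a median minimizes the expected absolute deviation.

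Deducing monotone decisions from monotone differences or ratios is also classical (Karlin & Rubin, 1956; Topkis, 1978; Milgrom & Shannon, 1994). So is testing a likelihood ratio for monotonicity through a logarithmic derivative (see, e.g., Milgrom, 1981). We claim neither principle as new.

That literature offers another route to (ii). The condition on $Q$ expresses concavity of $\sigma'\circ\sigma^{-1}$, which characterizes log-concave densities (Bobkov, 1996). Translates of a log-concave density have monotone likelihood ratio (Saumard & Wellner, 2014). This property passes to interval probabilities by the composition formula for totally positive kernels (Karlin, 1968; see also Athey, 2002; Dümbgen & Mösching, 2023). These three results together yield the monotone ratio that (5) gives directly from the hypothesis. Our proof uses none of them.

## 6 Conclusion and Future Prospect

The LB labeling is monotone because each relevant comparison of two labels is decided by the sign of a non-decreasing function. That function is a difference of risks in case (i) and a difference of log-probabilities in case (ii). We have not examined whether the second comparison extends to the other likelihood models in Yamasaki (2023, Theorem 5), which are treated there only for $\ell_{\rm ad}$.

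## A Proof of Threshold Form of LB Labeling

*Proof of Theorem 1.* If $h_{\rm lb}$ is non-decreasing, then $\mathbb 1(h_{\rm lb}(u)>k)=\mathbb 1(u\ge t_k)$ for $u\ne t_k$, and summing over $k$ gives the threshold form. So, for (i) and (ii), suppose that $u<v$ but $k:=h_{\rm lb}(v)<l:=h_{\rm lb}(u)$. By (2),

$$R_k(u)-R_l(u)>0\ge R_k(v)-R_l(v).\tag{6}$$

We contradict (6) by finding a non-decreasing function on $[u,v]$ with the same sign as $R_k-R_l$.

**Proof of (i).** Summation by parts gives

$$R_k(s)-R_l(s)=\ell(k,K)-\ell(l,K)+\sum_{j=1}^{K-1}\ell_{k,l}(j)\,\sigma(b_j-s),\tag{7}$$

which is itself non-decreasing in $s$, since $\ell_{k,l}(j)\le0$.

**Proof of (ii).** Put $\alpha_j:=b_{j-\lfloor c\rfloor-1}$ and $\beta_j:=b_{j+\lfloor c\rfloor}$. Summing (1) over $|y-j|\le c$ gives

$$W_j(s):=1-R_j(s)=\sigma(\beta_j-s)-\sigma(\alpha_j-s).\tag{8}$$

A label $j$ that is optimal at $s$ has $W_j(s)\ge\max_yP(y;s)>0$, so $\alpha_j<\beta_j$ for $j=k,l$. Since $Q$ is defined, $\sigma$ is strictly increasing. Thus $W_k$ and $W_l$ are positive everywhere.

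Extend $Q$ to infinite endpoints by setting $\sigma'(\pm\infty):=0$. It remains non-increasing in each argument. Indeed, the mean value theorem gives $z_n\in(n,n+1)$ with $\sigma'(z_n)=\sigma(n+1)-\sigma(n)\to0$ as $n\to\pm\infty$, and the inequalities pass to the limit along these points.

Now $\alpha_k\le\alpha_l$ and $\beta_k\le\beta_l$, so

$$\frac{d}{ds}\log\frac{W_l(s)}{W_k(s)}=Q(\alpha_k-s,\beta_k-s)-Q(\alpha_l-s,\beta_l-s)\ge0,\tag{9}$$

where we increase the second argument first and then the first. Hence $\log(W_l/W_k)$ is non-decreasing, and it has the sign of $W_l-W_k=R_k-R_l$.

**Proof of (iii).** Raising the prediction from $j$ to $j+1$ changes $\ell_{\rm ad}$ by $+1$ if $y\le j$ and by $-1$ otherwise. Therefore

$$R_{j+1}(u)-R_j(u)=2\sigma(b_j-u)-1.\tag{10}$$

Let $r:=h_{\rm thr}(u;\boldsymbol b)$, so that $b_{r-1}\le u<b_r$. Then (10) is non-positive for $j<r$ and non-negative for $j\ge r$, so $r$ is optimal. If $\sigma(x)<1/2$ for $x<0$ and $u\notin\{b_1,\dots,b_{K-1}\}$, then (10) is negative for $j<r$, so $r$ is the smallest optimal label. $\square$

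## B Proof of Supplementary Statements

*Proof of Proposition 1.* Both losses have the form $g(k-y)$ with $g$ convex. Thus $\ell(k,j)-\ell(k,j+1)=g(k-j)-g(k-j-1)$ is non-decreasing in $k$, which is condition (i).

Each of the three links is smooth with $\sigma'>0$, and $Q(x,y)$ is the slope of the chord of $J:=\sigma'\circ\sigma^{-1}$ between $\sigma(x)$ and $\sigma(y)$. The derivative $J'(\sigma(x))=\sigma''(x)/\sigma'(x)$ equals $1-2\sigma(x)$, $-x$, and $1-e^x$, respectively. These are decreasing, so $J$ is concave, and its chord slopes are non-increasing in each endpoint. $\square$

*Proof of Proposition 2.* **Proof of (a).** We have $R_k(u)\to\ell(k,1)$ as $u\to-\infty$ and $R_k(u)\to\ell(k,K)$ as $u\to+\infty$. These limits are uniquely minimized at $k=1$ and $k=K$, respectively. So $h_{\rm lb}$ equals 1 far to the left and $K$ far to the right, and every $t_k$ is finite.

**Proof of (b).** For all sufficiently small $\epsilon>0$, Theorem 1 gives $h_{\rm thr}(u;\boldsymbol t)=h_{\rm lb}(u+\epsilon)$. By continuity of the risks, this label is optimal at $u$.

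Selecting the largest optimal label only exchanges the strict and weak inequalities in (6), so the proofs of (i) and (ii) and the preceding paragraph still apply. The label $h_{\rm thr}(u;\boldsymbol t)=h_{\rm lb}(u+\epsilon)$ is then at most $h_{\rm lb}(u)$ because it is optimal at $u$, and at least $h_{\rm lb}(u)$ by monotonicity.

**Proof of (c).** The proof of (ii) uses strict monotonicity of $\sigma$ only to keep denominators positive. It suffices to show that $W_k,W_l>0$ on $[u,v]$. The intermediate pair $(\alpha_k-s,\beta_l-s)$ in (9) then has a positive denominator too, as do the finite approximations of all three pairs for large $|n|$.

If $\sigma$ is constant on a nondegenerate interval, then $\sigma'(z)=0$ at some $z\ne0$ inside it. By the assumption on $\sigma'$, it then vanishes on the whole tail beyond $z$, so the constant is 0 or 1. On the other hand, $W_l(u)>0$ and $W_k(v)>0$ give, for $s\in[u,v]$ and $j\in\{k,l\}$,

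$$\sigma(\alpha_j-s)\le\sigma(\alpha_l-u)<1,\qquad\sigma(\beta_j-s)\ge\sigma(\beta_k-v)>0.$$

Since $\alpha_j<\beta_j$, the values $\sigma(\alpha_j-s)$ and $\sigma(\beta_j-s)$ cannot coincide. Hence $W_j(s)>0$. $\square$
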